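\documentclass{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\shrink}{\operatorname{shrink}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ub}{\bar u}
\newcommand{\vb}{\bar v}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Average Cost of Kicking in Linearized Bregman Iteration:\\
A Square Root Law and Its Breakdown}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much work is saved by ``kicking'' when linearized Bregman iteration is applied to a random instance of
\[
\min\{\|u\|_1: Au=f\}.
\]
Kicking was introduced by Osher, Mao, Dong and Yin \cite{OMDY}, who tested it on signals with $\kappa$ uniformly distributed nonzero entries. For such signals and enough measurements, we show that the plain iteration takes on the order of $\mu\kappa$ steps, while the kicked iteration takes $(1+o(1))\sqrt{\pi\mu\kappa L}$. Here $\mu$ is the shrinkage threshold and $L$ is logarithmic in the tolerance used to detect stagnation. For Gaussian matrices a constant times $\kappa\log\kappa$ measurements is enough. Recovery does not need this logarithm, but the square root law does: if the number $m$ of measurements satisfies $\kappa\ll m\ll\kappa\log\kappa$, the kicked iteration takes at least $\kappa^{4/7-o(1)}$ steps. This exponent comes from the persistence exponent $1/4$ of integrated Brownian motion \cite{Go,Si}.
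\end{abstract}

\section{Introduction}

Let $A\in R^{m\times n}$, $m<n$, have columns of length close to one, and let $f=A\ub$, where $\ub$ has $\kappa$ nonzero entries. Linearized Bregman iteration \cite{YOGD} looks for $\ub$ by repeating
\begin{equation}\label{LB}
v^{k+1}=v^k+A^T(f-Au^k),\qquad u^{k+1}=\delta\shrink(v^{k+1},\mu),
\end{equation}
from $u^0=v^0=0$, where $\shrink(t,\mu)=\operatorname{sign}(t)(|t|-\mu)_+$. The vector $u^k$ is almost constant for long periods, during which some entry of $v^k$ creeps toward $\pm\mu$. The kick of \cite{OMDY} replaces each such period by one step.

Table 1 of \cite{OMDY} contains a regularity that seems to have gone unremarked. For partial discrete cosine transform (DCT) matrices with $m=n/2$ and $\kappa=200$, $1000$, $2500$, the mean iteration counts are $71$, $158$, $276$. Divided by $\sqrt\kappa$, these are $5.0$, $5.0$, $5.5$. Thus the method finds $\kappa$ spikes in far fewer than $\kappa$ steps, although each kick stops at the very next spike. We ask whether there is a square root law, and when it holds.

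The case of orthonormal columns suggests an answer. There spike $i$ appears at time $\mu/|\ub_i|$. If the spikes are uniform on $(-1,1)$, the last one appears at a time of order $\mu\kappa$, and near time $k$ they appear at rate $\mu\kappa/k^2$. If each appearance is followed by $L$ steps that cannot be skipped, the total work should be
\begin{equation}\label{law}
\int_0^\infty\bigl(1-e^{-\mu\kappa L/k^2}\bigr)\,dk=\sqrt{\pi\mu\kappa L}.
\end{equation}
This is a version of Karlin's occupancy calculation \cite{Ka}.

A sensing matrix raises two difficulties. Interference between the spikes moves their times of appearance by much more than the spacing between these times. Also, entries outside the support of $\ub$ may appear and interrupt the kicks. We prove that the first effect leaves (\ref{law}) intact, including its constant, and that the second can change the exponent. For Gaussian matrices, write $m=2\beta\gamma\kappa\log n$, where $\gamma$ is an explicit constant, close to $1$ when $\mu\delta$ is large. Then (\ref{law}) holds for $\beta>1$. For $\beta<1$ the work is at least $\kappa^{4(1-\beta)/7-o(1)}$, which exceeds $\sqrt\kappa$ by a power of $\kappa$ when $\beta<1/8$. We also prove (\ref{law}) for partial DCT matrices, under the stronger condition $m\gg\kappa^{3/2}\log n$.

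In section 2 we specify the algorithm and the random model, and review earlier results. In section 3 we estimate the decay of the residual. Section 4 proves the square root law, and section 5 proves that it fails with fewer measurements. In section 6 we compare (\ref{law}) with the published iteration counts.

\section{Linearized Bregman Iteration with Kicking}

We write $\|\cdot\|$ for the Euclidean and operator norms, and $a_j$ for the columns of $A$. Put
\[
r^k=f-Au^k,\qquad y^k=\sum_{l<k}r^l,\qquad h^k=u^k-\ub,\qquad p^k=v^k-u^k/\delta .
\]
Then $v^k=A^Ty^k$, and $p^k$ is $v^k$ clipped to $[-\mu,\mu]$. Yin \cite{Yin} observed that $y^k$ is generated by gradient descent, with unit step, on the convex function
\begin{equation}\label{dual}
\tfrac\delta2\|\shrink(A^Ty,\mu)\|^2-\ip fy .
\end{equation}
Suppose that $\delta\|A\|^2\le2-c_0$ with $c_0>0$. Then each step lowers (\ref{dual}) by at least $\frac{c_0}2\|r^k\|^2$, and the map $y^k\mapsto y^{k+1}$ is nonexpansive. In particular $\|r^k\|$ does not increase, and the iterates for two signals $\ub,\ub'$ satisfy
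\begin{equation}\label{nonexp}
\|v^k-v'^k\|\le k\|A\|^2\|\ub-\ub'\|.
\end{equation}

Convergence of (\ref{LB}) was proved in \cite{COS}. Huang, Ma and Goldfarb \cite{HMG} gave sublinear rates for it and for a version with momentum. Lai and Yin \cite{LY} proved global linear convergence, at a rate that deteriorates with the smallest nonzero $|\ub_i|$. These bounds do not measure what is saved by kicking. In continuous time, the adaptive inverse scale space method \cite{BMBO} jumps exactly from one change of support to the next. Osher, Ruan, Xiong, Yao and Yin \cite{ORXYY} gave conditions under which no false entries appear. We borrow from them the device of running the iteration on the true support. The corresponding threshold $2\kappa\log n$ for the lasso is due to Wainwright \cite{Wa}. We know of no earlier average case analysis of kicking.

In \cite{OMDY} a kick is made when consecutive iterates nearly agree. If no sign changes, an ordinary step moves $u$ by $\delta d_I$, where $d=A^T(f-Au)$ and $I=\supp u$. We therefore make the test precise as in Algorithm \ref{alg}.

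\begin{algorithm}
\caption{Kicking with tolerance $\tau$}\label{alg}
\begin{algorithmic}
\STATE Set $u=v=0$.
\WHILE{$\|f-Au\|>\kappa^{-2}\|f\|$}
\STATE $d=A^T(f-Au)$, $I=\supp u$
\IF{$\|d_I\|\le\tau$}
\STATE $s=$ the least positive integer such that $|v_i+sd_i|>\mu$ for some $i\notin I$
\STATE $v_i\leftarrow v_i+sd_i$ for all $i\notin I$ \quad (a kick)
\ELSE
\STATE $v\leftarrow v+d$ \quad (an ordinary step)
\ENDIF
\STATE $u\leftarrow\delta\shrink(v,\mu)$
\ENDWHILE
\end{algorithmic}
\end{algorithm}

Let $N$ be the number of passes through the loop, with $N=\infty$ if the algorithm does not finish. Let $N_{\rm plain}$ be the number of steps that (\ref{LB}) needs to meet the same stopping criterion.

Regarding a kick of length $s$ as $s$ single steps, and ignoring the stopping criterion, we obtain the \emph{unrolled} sequences $\tilde v^k$, $\tilde u^k$ and $\tilde y^k=\sum_{l<k}(f-A\tilde u^l)$. Each step omits a vector of length at most $\tau$, so $\|\tilde v^k-A^T\tilde y^k\|\le k\tau$. Nonexpansiveness then gives
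\begin{equation}\label{unroll}
\|\tilde y^k-y^k\|+\|\tilde v^k-v^k\|\le Ck^2\tau .
\end{equation}

Our random model follows section 5.1 of \cite{OMDY}. The support $S$ is fixed, $|S|=\kappa$, and the entries of $\ub_S$ are independent and uniform on $(-1,1)$. The matrix is independent of $\ub$. It is either \emph{Gaussian}, with independent $\mathcal N(0,1/m)$ entries, or \emph{partial DCT}, that is, $\sqrt{n/m}$ times a uniformly chosen set of $m$ rows of the orthogonal DCT matrix. We let $\kappa\to\infty$ with
\[
m/\kappa\to\infty,\qquad n=O(m),\qquad \log n=O(\log\kappa).
\]
The parameters $\mu>0$ and $0<\delta<1$ are fixed. We require $\limsup\delta(1+\sqrt{n/m})^2<2$ in the Gaussian case and $\limsup\delta n/m<2$ in the DCT case. Then $\delta\|A\|^2\le2-c_0$ with probability tending to one. The tolerance is
\[
\tau=(1-\delta)^L,\qquad \log\kappa\ll L\ll\kappa .
\]
Thus for $k\le\kappa^3$ the bound (\ref{unroll}) is smaller than every power of $1/\kappa$. Finally, let
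\[
\gamma=\int_0^1\Bigl(1+\frac x{\mu\delta}\Bigr)^2dx,\qquad
\beta=\lim\frac m{2\gamma\kappa\log n}\in[0,\infty],
\]
where we assume that the limit exists.

We absorb the signs of $\ub$ into the columns of $A$, so that $\ub\ge0$ from now on. By Daniels' theorem \cite[Chapter 9]{SW}, for $K\geq1$ the event
\begin{equation}\label{D}
\#\{i:0<\ub_i\le x\}\le K\kappa x\quad\text{for all }x>0
\end{equation}
has probability $1-1/K$. We fix $K$ and work on this event. Constants $c,C>0$ may depend on $K$ and on the other fixed parameters. ``With high probability'' (w.h.p.) means that the probability that (\ref{D}) holds and the statement fails tends to zero. Since $K$ is arbitrary, conclusions that do not involve $K$ then hold with probability tending to one. If $\kappa x_0\to\infty$, standard binomial estimates give, w.h.p.,
\begin{equation}\label{counts}
\#\{i\in S:\ub_i\le x\}=(1+o(1))\kappa x\ \text{ uniformly for }x_0\le x\le1,
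\qquad \min_{i\in S}\ub_i\ge\kappa^{-5/4}.
\end{equation}

\section{Convergence}

We first show that the residual decays like $k^{-3/2}$. Entry by entry, (\ref{LB}) reads
\begin{equation}\label{scalar}
v_i^{k+1}=\Theta_i(v_i^k)+\xi_i^k,\qquad
\Theta_i(t)=t+\ub_i-\delta\shrink(t,\mu),\qquad \xi^k=(I-A^TA)h^k .
\end{equation}
Each $\Theta_i$ is increasing and $1$-Lipschitz. Let $\Theta=(\Theta_i)_{i\in S}$ and $\vb^k=\Theta^k(0)$. This is the iteration without interference. If $\ub_i>0$, then $\vb_i^k=k\ub_i$ until this number exceeds $\mu$. After that $\vb_i^k$ increases geometrically to $\vb_i^\infty=\mu+\ub_i/\delta$. In our model $\|\vb^\infty\|^2=(\gamma+o(1))\mu^2\kappa$ w.h.p. Let
\[
R_k=\{i:\ub_i>0,\ p_i^k<\mu\}.
\]

\begin{theorem}\label{decay}
Let $A$ be any matrix with $\delta\|A\|^2\le2-c_0$ and
\begin{equation}\label{RIP}
\|A_E^TA_E-I\|\le\eps\quad\text{whenever }|E|\le\kappa/\eps .
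\end{equation}
Let $\ub$ be supported in $S$, with entries in $[0,1]$, and satisfy (\ref{D}). If $\eps$ is small enough, then for all $k\ge l\ge0$
\begin{gather}
\|h^k\|+\|r^k\|\le C\sqrt\kappa\,(k+1)^{-3/2},\qquad |R_k|\le C\kappa/(k+1),\label{dec1}\\
\|u^k_{S^c}\|\le C\eps\sqrt\kappa\,(k+1)^{-3/2},\qquad
\|v_S^k-\Theta^{k-l}(v_S^l)\|\le C\eps\sqrt{\kappa/(l+1)}.\label{dec2}
\end{gather}
\end{theorem}

\begin{proof}
Up to an additive constant, the value of (\ref{dual}) at $y^k$ is
\[
D_k=\sum_i\ub_i(\mu-p_i^k)+\frac1{2\delta}\|h^k\|^2\ge0 .
\]
Let $x_k=\|h^k\|/\sqrt\kappa$. It is bounded, because $D_k\le D_0\le C\kappa$. On $R_k$ we have $|h_i^k|\ge\ub_i$. Splitting $R_k$ according to whether $\ub_i\le t$ gives, for every $t>0$,
\begin{equation}\label{split}
\sum_{i\in R_k}\ub_i\le\kappa(Kt^2+x_k^2/t),\qquad |R_k|\le\kappa(Kt+x_k^2/t^2).
\end{equation}
The choice $t=x_k^{2/3}$ yields $D_k\le C\kappa x_k^{4/3}$.

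Let $k'$ be the first index with $|\supp h^{k'}|>\kappa/(3\eps)$. For $k<k'$ we have $\|h^k\|\le2\|r^k\|$, and hence
\[
D_{k+1}/\kappa\le D_k/\kappa-c(D_k/\kappa)^{3/2}.
\]
Thus $D_k\le C\kappa(k+1)^{-2}$ for $k\le k'$. As the residual does not increase,
\[
\|r^k\|^2\le CD_{\lfloor k/2\rfloor}/(k+1)\le C\kappa(k+1)^{-3}\qquad(k\le k').
\]
If $k'$ were finite, summation would give $\|v^{k'}\|\le C\sqrt\kappa$, so that $|\supp u^{k'}|\le C\kappa$. This is impossible for small $\eps$. Now (\ref{dec1}) follows, using (\ref{split}) with $t=1/(k+1)$.

By (\ref{RIP}), $\|\xi_E^k\|\le\eps\|h^k\|$ for $E=S\cup\supp u^{k+1}$. Summing this in (\ref{scalar}) proves the second bound in (\ref{dec2}). For $j\notin S$, (\ref{scalar}) gives $|u_j^{k+1}|\le(1-\delta)|u_j^k|+\delta|\xi_j^k|$. Therefore $\|u_{S^c}^{k+1}\|\le(1-\delta)\|u_{S^c}^k\|+\eps\|h^k\|$, which proves the first.
\end{proof}

In particular $u^k\to\ub$, the path $(y^k)$ has length at most $C\sqrt\kappa$, and it has a limit $y^\infty$. A Gaussian matrix satisfies (\ref{RIP}) w.h.p.\ with $\eps=(\kappa/m)^{1/4}$; see \cite[Chapter 9]{FR}. So the signal is recovered for every value of $\beta$.

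\section{The Square Root Law}

In this section we assume that
\begin{equation}\label{many}
A\text{ is Gaussian and }\beta>1,\qquad\text{or}\qquad A\text{ is partial DCT and }m\gg\kappa^{3/2}\log n .
\end{equation}
Fix a small $\eta>0$ and put
\[
\Lambda=\sqrt{\kappa L},\qquad \bar s=\frac\mu{\eta\Lambda},\qquad
W=\{i\in S:\ub_i\le\bar s\},\qquad J=|W| .
\]
By (\ref{counts}), $J=(1+o(1))\kappa\bar s$, which is of order $\Lambda/L$. The spikes in $W$ will account for almost all the work. Also put
\[
G=A_S^TA_S,\qquad M_j=(G-I)(I-\delta G)^j,\qquad q=1-\delta/3 .
\]
The first lemma collects what we need from the matrix.

\begin{lemma}\label{matrix}
The following hold w.h.p., for some $\eps\to0$.

(a) For all $j\ge0$ we have $\|M_j\|\le\eps q^j$, and the off-diagonal entries of $M_j$ are at most $C\kappa^{-1/2}q^j$ in absolute value.

(b) Let $S'$ be $S$ or $S\setminus W$, and run (\ref{LB}) with the matrix $A_{S'}$ and the signal $\ub_{S'}$. Then
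\[
\sup_k|\ip{a_j}{y^k}|\le(1-c)\mu\quad\text{for all }j\notin S'.
\]
For $S'=S\setminus W$, the average of these suprema over $j\in W$ is $o(1)$.
\end{lemma}

\begin{proof}
In the Gaussian case $\|G-I\|\le\eps:=C\sqrt{\kappa/m}$. In the DCT case all entries of $A^TA-I$ are $O(\sqrt{\log n/m})$, and $\|G-I\|\le\eps:=C\sqrt{\kappa\log n/m}=o(\kappa^{-1/4})$. These two bounds are the Hoeffding and matrix Chernoff inequalities for sampling without replacement \cite{Ho,Tr}. In both cases $\|M_j\|\le\eps(1-\delta/2)^j$.

For Gaussian $A$, the law of $M_j$ is invariant under conjugation by rotations. By concentration on the rotation group \cite{Le}, an off-diagonal entry exceeds $t\|M_j\|$ in absolute value with probability at most $2e^{-c\kappa t^2}$. Take $t=C\sqrt{(j+1)\log\kappa/\kappa}$, sum over $j$ and the entries, and use $m\ge c\kappa\log\kappa$. For the DCT, use $\|M_j-(1-\delta)^j(G-I)\|\le C\eps^2q^j$. This proves (a).

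For (b), Theorem \ref{decay} applies to $A_{S'}$. It shows that $y^k=A_{S'}x^k$ with $\|x^k-\vb^k_{S'}\|\le C\eps\sqrt\kappa$. Hence $\|y^k\|^2\le(\gamma+o(1))\mu^2\kappa$. In the Gaussian case $a_j$ is independent of the path. Given the path, the supremum has mean at most $\sum_k\|r^k\|/\sqrt m=o(1)$, which proves the statement about the average. By Gaussian concentration, it exceeds $(1-c)\mu$ with probability at most
\[
\exp\bigl(-(1-c-o(1))^2m/(2\gamma\kappa)\bigr).
\]
This is $o(1/n)$ if $(1-c)^2\beta>1$.

In the DCT case $\ip{a_j}{y^k}=\ip{A_{S'}^Ta_j}{\vb_{S'}^k}+O(\eps^2\sqrt\kappa)$, and the last term is $o(1)$. The first term is a sum with independent random signs, namely those absorbed from $\ub$. By Hoeffding's inequality it is $O(\eps\sqrt{\log n})=o(1)$ for all $j\notin S'$ and $k\le\kappa^3$. After time $\kappa^3$ the path moves by only $O(1/\kappa)$.
\end{proof}

The next two lemmas are deterministic consequences of these properties. They concern the iteration with the matrix $A_S$, for signals satisfying (\ref{D}). Let $T_i$ be the first $k$ with $u_i^k\ne0$.

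\begin{lemma}\label{interf}
(a) If $\ub_i>0$ for all $i\in S$, then $|\xi_i^k|\le C\eps\ub_i+C\sqrt\kappa\,(k+1)^{-2}$.

(b) Let $\ub,\ub'$ differ only on $W$, and let $\chi=\|\ub-\ub'\|_\infty$. For $k\le\min(T_i,T_i')$,
\[
|v_i^k-v_i'^k-k(\ub_i-\ub_i')|\le C(\eps+L^{-1/2})(k+\Lambda)\chi .
\]
\end{lemma}

\begin{proof}
We have $v^{k+1}=(I-\delta G)v^k+G(\ub+\delta p^k)$ and $G^{-1}v^k=\sum_{l<k}(\ub-u^l)$. Therefore
\begin{equation}\label{duh}
v^k-\sum_{l<k}(\ub-u^l)=\sum_{l<k}M_{k-1-l}(\ub+\delta p^l).
\end{equation}

(a) Taking increments in (\ref{duh}) gives
\[
\xi^k=M_k\ub+\delta\sum_{l<k}M_{k-1-l}(p^{l+1}-p^l).
\]
The vector $p^{l+1}-p^l$ is supported on $R_l\cup R_{l+1}$, so by (\ref{dec1}) its $\ell_1$ norm is at most $C\kappa(l+1)^{-2}$. Also $|p_i^{l+1}-p_i^l|\le\ub_i+|\xi_i^l|$, since clipping $v_i^l-u_i^l$ gives $p_i^l$. Separating the diagonal of each $M_j$ from the rest, we find
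\[
|\xi_i^k|\le C\eps\sum_{l<k}q^{k-l}(\ub_i+|\xi_i^l|)+C\sqrt\kappa\,(k+1)^{-2}.
\]
Since $\sum_{l<k}q^{k-l}(l+1)^{-2}\le C(k+1)^{-2}$ and $\eps\to0$, (a) follows by induction.

(b) The vector $p^l-p'^l$ is supported on $R_l\cup R_l'\cup W$. By (\ref{nonexp}) its length is at most $Cl\chi\sqrt J$. Since $J\le C\kappa/\Lambda$,
\[
\kappa^{-1/2}\|p^l-p'^l\|_1\le C\kappa^{-1/2}\bigl(\sqrt{\kappa Jl}+Jl\bigr)\chi\le CL^{-1/2}(l+\Lambda)\chi .
\]
Subtract the two versions of (\ref{duh}), and let $V=\max_{l\le k}|v_i^l-v_i'^l|$. At every time up to $k$, the quantity to be estimated is at most $C\eps(\chi+V)+CL^{-1/2}(k+\Lambda)\chi$. This first gives $V\le C(k+\Lambda)\chi$, and then (b).
\end{proof}

Let $\hat v^k$ be the iterates for the signal obtained by setting $\ub_W=0$. Put $k_0=\lceil\sqrt\kappa L^{1/4}\rceil$, so that $\sqrt\kappa\ll k_0\ll\Lambda$, and let $b_i=\mu-\hat v_i^{k_0}$ for $i\in W$. By Lemma \ref{matrix}(b), we have $|\hat v_i^k|\le(1-c)\mu$ for all $i\in W$ and all $k$, and
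\begin{equation}\label{b}
c\mu\le b_i\le2\mu,\qquad \sum_{i\in W}b_i=(1+o(1))\mu\kappa\bar s .
\end{equation}
The numbers $b_i$ do not depend on the values $\ub_W$.

\begin{lemma}\label{entry}
Suppose $\ub_i>0$ on $S$. For $i\in S\setminus W$ we have $u_i^k>0$ for all $k\ge4\eta\Lambda$. For $i\in W$ we have $T_i\ub_i=b_i+o(1)$, and $u_i^k>0$ for all $k\ge T_i$. Put $\Psi_i=b_i/T_i$ for $i\in W$. If two such signals have the same set $W$ and agree outside it, then
\begin{equation}\label{inverse}
\|\ub-\ub'\|_\infty\le(1+o(1))\|\Psi-\Psi'\|_\infty+C\bar s/\Lambda .
\end{equation}
All error terms are uniform.
\end{lemma}

\begin{proof}
Let $i\notin W$ and $k\ge\eta\Lambda$. Lemma \ref{interf}(a) gives $\xi_i^k=o(\ub_i)$. By (\ref{scalar}), $v_i^k$ rises above $-\mu$ within $O(\log\kappa)$ steps. It then crosses $[-\mu,\mu]$ within $(2+o(1))\eta\Lambda$ steps, and stays above $\mu$.

Let $i\in W$. Lemma \ref{interf}(b) gives $v_i^k=\hat v_i^k+o(1)$ for $k\le\min(k_0,T_i)$, so $T_i>k_0$. By part (a),
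\[
v_i^k=\hat v_i^{k_0}+(1+O(\eps))k\ub_i+o(1)\qquad(k_0\le k\le T_i).
\]
Thus $v_i^k$ leaves $[-\mu,\mu]$ at the upper end, and $T_i\ub_i=b_i+o(1)$. In particular $T_i\ge c\Lambda$. For $k\ge T_i/2$ we have $\xi_i^k=o(\ub_i)$, so $u_i^k$ stays positive from $T_i$ on, and $0<v_i^{T_i}-\mu\le2\bar s$.

For (\ref{inverse}), suppose that $k=T_i\le T_i'=k'$. Both $v_i^k$ and $v_i'^{k'}$ lie in $(\mu,\mu+2\bar s]$. Summing Lemma \ref{interf}(a) from $k$ to $k'-1$ for the second signal, we get
\[
\frac{|v_i^k-v_i'^k|}k\le\Bigl((1+C\eps)k'\ub_i'+\frac{C\sqrt\kappa}k\Bigr)\Bigl(\frac1k-\frac1{k'}\Bigr)+\frac{2\bar s}k
\le(1+o(1))|\Psi_i-\Psi_i'|+\frac{C\bar s}\Lambda .
\]
By Lemma \ref{interf}(b), the left side is at least $|\ub_i-\ub_i'|-o(\chi)$. Now maximize over $i$.
\end{proof}

The estimate $T_i\ub_i=b_i+o(1)$ is far too coarse to locate $T_i$ to within $L$. Instead we use (\ref{inverse}), which says that the map from amplitudes to times compresses volume by at most $e^{o(J)}$. Events that are exponentially unlikely for independent times therefore remain unlikely.

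\begin{theorem}\label{sqrt}
Assume (\ref{many}). Then
\[
\frac N{\sqrt{\pi\mu\kappa L}}\to1\ \text{ in probability},\qquad
P(N_{\rm plain}\le t\mu\kappa)\to e^{-1/t}\ \text{ for all }t>0 .
\]
\end{theorem}

\begin{proof}
By Lemma \ref{matrix}(b), the iteration with $A$ agrees w.h.p.\ with the iteration with $A_S$. While a spike is missing, the residual is at least $\kappa^{-5/4}/2$ and the iteration does not stop. After the last spike appears, it stops within $O(\log\kappa)$ steps. Given $A$, $W$ and $\ub_{S\setminus W}$, the vector $\ub_W$ is uniform on $(0,\bar s]^W$. By (\ref{b}), the conditional probability that $\max_Wb_i/\ub_i\le t\mu\kappa$ is
\[
\prod_{i\in W}\Bigl(1-\frac{b_i}{t\mu\kappa\bar s}\Bigr)\to e^{-1/t}.
\]
With Lemma \ref{entry} and $\Lambda\ll\kappa$, this proves the second assertion.

\emph{Reduction to a covering problem.}
By (\ref{unroll}), up to time $\kappa^3$ the unrolled sequence has no nonzero entries outside $S$, and it satisfies (\ref{scalar}) with the bound of Lemma \ref{interf}(a). So its signs also behave as in Lemma \ref{entry}, with times $\tilde T_i$ such that $|\tilde T_i-T_i|\le1$.

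At time $\tilde T_i$ we have $d_i\ge(1-\delta-o(1))\ub_i$, so $\kappa^{-2}\le\|d_I\|\le C\sqrt\kappa$. While no sign changes, each ordinary step multiplies $d_I$ by a symmetric matrix whose eigenvalues are $1-\delta+o(1)$. Since $L\gg\log\kappa$, ordinary steps continue for a time $(1+o(1))L$, unless another spike appears or the algorithm stops. A single kick then leads to the next spike. Hence the number of passes made between the times $5\eta\Lambda$ and $\Lambda/\eta$ is $F(\Psi)+o(\Lambda)$, where
\[
F(z)=\text{length of }\ [5\eta\Lambda,\Lambda/\eta]\cap\bigcup_{i\in W}[b_i/z_i,\ b_i/z_i+L].
\]
At most $5\eta\Lambda+1$ passes are made earlier. Later passes are caused by spikes with $\ub_i\le5\mu\eta/\Lambda$, so by (\ref{counts}) there are at most $7\mu\eta\Lambda$ of them.

\emph{Comparison with independent times.}
Condition again on $A$, $W$ and $\ub_{S\setminus W}$. Divide $R^W$ into grid cubes of side $\varrho=\bar s\sqrt L/\Lambda$. By (\ref{inverse}), the values of $\ub_W$ for which (\ref{D}) holds and $\Psi$ lies in a given cube $Q$ are contained in a cube of side $(1+o(1))\varrho$. Moreover $\Psi\in[0,s']^W$ for some multiple $s'=(1+o(1))\bar s$ of $\varrho$. If $\Psi^*$ is uniform on $[0,s']^W$, it follows that
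\begin{equation}\label{dom}
P\bigl((\ref{D})\text{ holds and }\Psi\in Q\bigr)\le e^{o(J)}P(\Psi^*\in Q).
\end{equation}

On each cube $F$ varies by at most $CJ\Lambda^2\varrho=O(J\sqrt L)=o(\Lambda)$. Changing one coordinate changes $F$ by at most $L$. So McDiarmid's inequality \cite{Mc} gives
\[
P\bigl(|F(\Psi^*)-EF(\Psi^*)|>t\Lambda\bigr)\le2e^{-ct^2J}.
\]
Together with (\ref{dom}), this shows that $F(\Psi)=EF(\Psi^*)+o(\Lambda)$ w.h.p.

For $\Psi^*$ and $5\eta\le t\le1/\eta$, the $i$th interval covers the point $t\Lambda$ with probability $(1+o(1))b_iL/(t^2\Lambda^2\bar s)$. These events are independent. Their probabilities tend to zero, and by (\ref{b}) the sum of the probabilities tends to $\mu/t^2$. Hence
\[
EF(\Psi^*)/\Lambda\to\int_{5\eta}^{1/\eta}\bigl(1-e^{-\mu/t^2}\bigr)\,dt .
\]
The integral over $(0,\infty)$ is $\sqrt{\pi\mu}$. Letting $\eta\to0$ finishes the proof.
\end{proof}

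\section{Breakdown with Fewer Measurements}

Now let $A$ be Gaussian and $0\le\beta<1$, and take $\eps=(\kappa/m)^{1/4}$. We count the indices $j\notin S$ that appear for the first time at a late stage. Until $j$ appears, $a_j$ has no influence on the path, so $v_j^k=\ip{a_j}{y^k}$ is a Gaussian process. Its distance from its limit turns out to behave like a multiple of $k\int_0^{\mu/k}B$, where $B$ is a Brownian motion.

Three conditions together produce a first appearance after time $k$. The limit has to be near $\mu$, which has probability about $\kappa^{-\beta}$. It should exceed $\mu$ by no more than about $k^{-1/2}$. The process should also stay below its limit up to time $k$, which has probability about $k^{-1/4}$. This suggests $\kappa^{1-\beta}k^{-3/4}$ such indices, and this number equals $k$ when $k=\kappa^{4(1-\beta)/7}$.

We use three results from probability theory to turn this count into a proof.
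\begin{itemize}
\item Increasing events in independent real random variables are positively correlated (Harris \cite{Ha}).
\item Symmetric convex events in a centered Gaussian vector are positively correlated (Royen \cite{Ro}).
\item For $M\ge1$, $P(\int_0^tB\le1\text{ for all }t\le M)\ge cM^{-1/4}$ (Goldman \cite{Go}, Sinai \cite{Si}; see \cite{AS}).
\end{itemize}
Conditioning on $B_1>0$ and $\int_0^1B>1$, and using symmetry, we deduce from the last one that
\begin{equation}\label{sinai}
P\Bigl(\int_0^tB>0\text{ for all }1\le t\le M\Bigr)\ge cM^{-1/4}.
\end{equation}

In this section let
\[
k_*=\lceil(\log\kappa)^{5/3}\rceil,\qquad k_2=\lfloor\kappa^{2/3}\rfloor,\qquad U=\{i\in S:\ub_i\le\mu/k_*\}.
\]
We first sharpen (\ref{dec2}).

\begin{lemma}\label{shape}
W.h.p., uniformly for $1\le k\le k_2$,
\[
\|v_S^k-\vb^k\|=o\bigl(\sqrt{\kappa/k}\bigr),\qquad \|h_U^k\|\le\frac{C\sqrt\kappa}{k\sqrt{\log\kappa}} .
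\]
\end{lemma}

\begin{proof}
Fix a small $\eta>0$. In this proof $C$ does not depend on $\eta$. For $k\le\eta^{-3}$ the first bound follows from (\ref{dec2}) with $l=0$. For larger $k$ take $l=\lfloor\eta k\rfloor$. By Theorem \ref{decay},
\[
\|v_S^k-\Theta^{k-l}(p_S^l+\ub_S/\delta)\|\le C\eps\sqrt{\kappa/l}+\|h^l\|/\delta\le(C\eta+o(1))\sqrt{\kappa/k}.
\]
We compare $\Theta^{k-l}(p_S^l+\ub_S/\delta)$ with $\vb^k=\Theta^{k-l}(\vb^l)$. Let $V=\{i\in S:\ub_i\le8\mu/k\}$, a set whose size is of order $\kappa/k$. For $i\notin V$ both scalar orbits pass $\mu$ within $k/4+1$ steps, so both end within $C(1-\delta)^{k/4}$ of $\vb_i^\infty$. For $i\in V$ they differ by at most $|p_i^l|+C\eta$. It is therefore enough to show that $\|p_V^l\|\le C\eta\sqrt{|V|}$.

Let hats denote the iteration with $\ub_V$ set to zero. By (\ref{nonexp}), $\|p^l-\hat p^l\|\le C\eta\sqrt{|V|}$. Given $\ub$, the entries $\hat p_j^l$ with $j\in V\cup S^c$ are exchangeable and bounded by $\mu$. By Theorem \ref{decay}, their mean square is at most $C\kappa/(n-\kappa)=o(1)$. Hoeffding's inequality for sampling without replacement gives $\|\hat p_V^l\|^2\le\eta^2|V|$, except with probability $e^{-c\eta^4|V|}$. As $|V|\ge c\kappa^{1/3}$, we may sum over $k$. Since $\eta$ was arbitrary, the first bound follows.

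The second bound follows from (\ref{dec1}) if $k\ge\log\kappa$. For smaller $k$, let hats denote the iteration with $\ub_U$ set to zero. Then
\[
\|h_U^k\|\le\|\hat u_U^k\|+Ck\|\ub_U\|,\qquad \|\ub_U\|\le C\sqrt\kappa\,(\log\kappa)^{-5/2},
\]
so the second term is small enough. On the event that Theorem \ref{decay} applies, exchangeability bounds the expectation of $\sum_{k<\log\kappa}k^2\|\hat u_U^k\|^2$ by
\[
C\frac{|U|}{n-\kappa}\,\kappa\log\log\kappa=o(\kappa/\log\kappa).
\]
Markov's inequality completes the proof.
\end{proof}

Call $(A,\ub)$ \emph{regular} if it satisfies the hypotheses of Theorem \ref{decay}, the estimates (\ref{counts}) with $x_0=\kappa^{-3/4}$, the estimate $\|\vb^\infty\|^2=(\gamma+o(1))\mu^2\kappa$, and the conclusions of Lemma \ref{shape}. The error terms here are fixed sequences, chosen so that regularity holds w.h.p.

\begin{lemma}\label{ball}
Let $(Y^k)$ be a centered Gaussian sequence with $E(Y^k)^2\le C/k$ and $E(Y^{k+1}-Y^k)^2\le C/k^3$.

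(a) $P(|Y^k|\le1/k\text{ for }1\le k\le k_*)\ge\kappa^{-o(1)}$.

(b) If $E(Y^k)^2=o(1/k)$ uniformly for $k_*\le k\le k_2$, then for each fixed $\sigma>0$,
\[
P(|Y^k|\le\sigma k^{-1/2}\text{ for }k_*\le k\le k_2)\ge\kappa^{-o(1)}.
\]
\end{lemma}

\begin{proof}
(a) Divide $\{1,\dots,k_*\}$ into $O(\sqrt{k_*})$ blocks of the form $[k,k+c\sqrt k]$. If $c$ is small, the total variation of $Y$ on such a block is at most $1/(4k)$ with probability at least $1/2$. Also $P(|Y^k|\le1/(4k))\ge ck^{-1/2}$. Royen's inequality gives the lower bound $\exp(-C\sqrt{k_*}\log k_*)=\kappa^{-o(1)}$.

(b) On a dyadic block beginning at $k$ we have
\[
\max_l(Y^l)^2\le(Y^k)^2+\sum_l|Y^{l+1}-Y^l|\,|Y^{l+1}+Y^l|,
\]
and the right side has mean $o(1/k)$. So each of the $O(\log\kappa)$ blocks satisfies the required bound with probability $1-o(1)$. Apply Royen's inequality again.
\end{proof}

The main step shows that an additional column has a good chance of first appearing at a late time that avoids any prescribed small set.

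\begin{lemma}\label{late}
Fix $0<\alpha<2/3$ and $0<\eta<1$, and let $k_1=\lfloor\kappa^\alpha\rfloor$. Let $(A,\ub)$ be regular, and let $\mathcal T$ be any set of at most $k_1/\log\kappa$ integers. For $a\sim\mathcal N(0,I/m)$ put $\theta=\min\{k:|\ip a{\tilde y^k}|>\mu\}$. Then
\[
P(\theta\le k_2,\ \theta\notin\mathcal T)\ge\kappa^{-\beta-3\alpha/4-\eta-o(1)} .
\]
\end{lemma}

\begin{proof}
Put $g=\sqrt m\,a$ and $\lambda=\mu\sqrt{m/\kappa}$, so that $1\ll\lambda\le C\sqrt{\log\kappa}$. Define
\[
w^k=\frac{y^\infty-y^k}{\sqrt\kappa},\qquad Y^k=\ip g{w^k},\qquad
\phi^k=\frac{\mu-p_S^k}{\sqrt\kappa},\qquad \bar\phi^k=\frac{(\mu-k\ub_S)_+}{\sqrt\kappa}.
\]
The entries of $\phi^k$ lie in $[0,2\mu/\sqrt\kappa]$. By Theorem \ref{decay}, both $w^k$ and $\phi^k$ have length $O(k^{-1/2})$ and increments $O(k^{-3/2})$. Since $v_S^\infty=\vb^\infty$, and by Lemma \ref{shape},
\begin{equation}\label{phi}
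A_S^Tw^k=\phi^k-\frac{h_S^k}{\delta\sqrt\kappa},\qquad \|\phi^k-\bar\phi^k\|=o(k^{-1/2})\qquad(1\le k\le k_2).
\end{equation}
Let $\omega=(1+\eps)^{-1/2}$. We may write $g=\omega A_U\zeta+g'$, where $\zeta\sim\mathcal N(0,I)$ and $g'\sim\mathcal N(0,I-\omega^2A_UA_U^T)$ are independent. Then
\begin{equation}\label{three}
Y^k=\omega\ip\zeta{\phi_U^k}-\frac{\omega\ip\zeta{h_U^k}}{\delta\sqrt\kappa}+\ip{g'}{w^k}.
\end{equation}

\emph{Step 1: keeping the first term positive.}
Fix an integer $M$, and let $k_*\le k\le k_1$. Consider the process $\sqrt k\ip\zeta{\phi_U^{tk}}$, $1\le t\le M$, interpolated linearly. The vectors $\bar\phi^{tk}$ are supported in $U$. By (\ref{phi}) and (\ref{counts}), the covariance of this process tends to
\[
\int_0^\infty(\mu-tx)_+(\mu-t'x)_+\,dx,
\]
uniformly in $k$. Its increments have variance at most $C(t-t')^2$. So along any sequence of such $k$ it converges in law, in $C[1,M]$, to
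\[
\int_0^\infty(\mu-tx)_+\,dB_x=t\int_0^{\mu/t}B .
\]
By (\ref{sinai}) and Brownian scaling, we can choose $M$ large and then $\sigma>0$ small so that, for large $\kappa$, the process stays above $3\sigma$ with probability at least $M^{-1/4-\eta}$.

Since $\phi^k\ge0$, these events are increasing in $\zeta$. We apply Harris' inequality to the blocks $[M^jk_*,M^{j+1}k_*]$ and to the initial block $[1,k_*]$, using Lemma \ref{ball}(a) for the latter. This shows that the event
\[
\mathcal E_1:\quad\ip\zeta{\phi_U^k}\ge-1/k\ \ (1\le k\le k_*),\qquad
\ip\zeta{\phi_U^k}\ge3\sigma k^{-1/2}\ \ (k_*\le k\le k_1)
\]
has probability at least $\kappa^{-\alpha/4-\eta-o(1)}$.

\emph{Step 2: keeping the other terms small.}
By (\ref{dec2}), $w^k$ lies within $C\eps k^{-1/2}$ of the range of $A_S$. Together with (\ref{phi}), this shows that for $k_*\le k\le k_2$
\[
E\ip{g'}{w^k}^2=\|w^k\|^2-\omega^2\|A_U^Tw^k\|^2=o(1/k).
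\]
Put $e=A_S\vb^\infty/\sqrt\kappa$. Let $\mathcal E_2$ be the event that $\ip{g'}{w^k}$ obeys both bounds in Lemma \ref{ball}, that $|\ip{g'}{w^0}|\le1$, and that $|\ip{g'}e|\le1$. It is independent of $\mathcal E_1$. By Royen's inequality it has probability at least $\kappa^{-o(1)}$.

Let $\mathcal E_3$ be the event that $\|g\|\le2\sqrt m$ and that each of
\[
Y^k,\quad Y^{k+1}-Y^k,\quad\ip\zeta{\phi_U^k},\quad\ip\zeta{h_U^k}\quad(0\le k\le k_2),\qquad\ip\zeta{A_U^Te}
\]
is bounded in absolute value by $C\sqrt{\log\kappa}$ times its standard deviation. It fails with probability at most $\kappa^{-2}$. Thus $\mathcal E=\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3$ has probability at least $\kappa^{-\alpha/4-\eta-o(1)}$.

We have $\|\phi_U^k\|\le Ck_*^{-1/2}$, $h_U^0=-\ub_U$ and $\|A_U^Te\|=o(1)$. By Lemma \ref{shape}, the middle term of (\ref{three}) is $O(1/k)$ on $\mathcal E$ for $k\geq 1$. Hence on $\mathcal E$
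\begin{equation}\label{onE}
\begin{gathered}
|Y^k|\le C\ \ (0\le k\le k_2),\qquad |\ip ge|=o(\sqrt{\log\kappa}),\\
Y^k\ge-C/k\ \ (1\le k\le k_*),\qquad Y^k\ge\sigma k^{-1/2}\ \ (k_*\le k\le k_1).
\end{gathered}
\end{equation}

\emph{Step 3: moving the limit to the threshold.}
We shall translate $g$ along $e$. Put $\Gamma=\|\vb^\infty\|^2/\kappa$ and $\psi_k=\ip e{w^k}=\ip{\vb^\infty}{\vb^\infty-v_S^k}/\kappa$. We claim that
\begin{equation}\label{psi}
c/k\le\psi_k\le C/k,\qquad\Gamma-\psi_k\ge c\qquad(1\le k\le k_2).
\end{equation}
By (\ref{phi}), $\psi_k=\ip{\vb^\infty}{\phi^k}/\sqrt\kappa+O(k^{-3/2})$. The first term is at most $C|R_k|/\kappa$, and at least $\|\phi^k\|^2/2\ge c/k$. This gives the upper bound, and the lower bound when $k$ exceeds a constant. For bounded $k$, use Lemma \ref{shape} and $\vb^\infty-\vb^k\ge(\mu-k\ub_S)_+$. The last inequality in (\ref{psi}) follows from Lemma \ref{shape} and $\vb^k\ge\ub_S$.

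For $z\ge0$ let
\[
X_z^k=\ip{g+ze}{y^k}/\sqrt\kappa=Y^0+z\Gamma-Y^k-z\psi_k .
\]
Suppose that $\mathcal E$ holds, and let $Z$ be the interval of those $z$ for which
\[
\tfrac14\sigma k_1^{-1/2}\le Y^0+z\Gamma-\lambda\le\tfrac12\sigma k_1^{-1/2}.
\]
For $z\in Z$ we have $z=\lambda/\Gamma+O(1)\to\infty$. By (\ref{onE}), (\ref{psi}) and $|Y^{k_2}|\le C\sqrt{\log\kappa/k_2}$,
\[
X_z^k\ge-C\ \ (k\le k_2),\qquad X_z^k\le\lambda-ck_1^{-1/2}\ \ (k\le k_1),\qquad X_z^{k_2}\ge\lambda+ck_1^{-1/2}.
\]
By (\ref{unroll}), replacing $y^k$ by $\tilde y^k$ changes $X_z^k$ by less than any power of $1/\kappa$. So the vector $g+ze$ has its exit time $\theta$ in $(k_1,k_2]$.

In this range the increments of $X_z^k$ are at most $C\sqrt{\log\kappa}\,k_1^{-3/2}$. If $\theta=k$, then $|X_z^k-\lambda|$ obeys the same bound. By (\ref{psi}), $X_z^k$ has slope at least $c$ in $z$. Thus the set of $z\in Z$ with $\theta\in\mathcal T$ has measure at most
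\[
C|\mathcal T|\sqrt{\log\kappa}\,k_1^{-3/2}=o(k_1^{-1/2}).
\]
Let $\mathcal A$ be the set of vectors $g$ for which $\theta\le k_2$ and $\theta\notin\mathcal T$. We have shown that on $\mathcal E$, $g+ze\in\mathcal A$ for a set of $z\in Z$ of measure at least $ck_1^{-1/2}$.

For every $z$, translation of the Gauss measure gives
\[
P(g\in\mathcal A)=E\bigl[1_{\mathcal A}(g+ze)\exp\bigl(-z\ip ge-z^2\|e\|^2/2\bigr)\bigr].
\]
We have $\|e\|^2=(1+o(1))\Gamma$ and $\lambda^2/(2\Gamma)=(\beta+o(1))\log\kappa$. So on $\mathcal E$, for $z\in Z$, the exponential equals $\kappa^{-\beta+o(1)}$. Averaging over $0\le z\le2\lambda/\Gamma$ yields
\[
P(g\in\mathcal A)\ge\kappa^{-\beta-o(1)}k_1^{-1/2}P(\mathcal E),
\]
which is the assertion.
\end{proof}

\begin{theorem}\label{break}
Let $A$ be Gaussian, with $m/\kappa\to\infty$ and $0\le\beta<1$. For every $\alpha<4(1-\beta)/7$,
\[
P(N\ge\kappa^\alpha)\to1 .
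\]
In fact the sign pattern of $u$ changes in at least $\kappa^\alpha$ different passes, with probability tending to one.
\end{theorem}

\begin{proof}
Since $\alpha$ ranges over an open interval, it suffices to obtain more than $k_1/\log\kappa$ such passes, where $k_1=\lfloor\kappa^\alpha\rfloor$ and $\alpha>0$.

For $j\notin S$, delete column $j$ and run the unrolled iteration. Let $\mathcal T_j$ be the set of $k\le k_2$ at which its sign pattern differs from that at $k-1$. Let $\theta_j$ be the exit time of Lemma \ref{late} for this run, with $a=a_j$. Let $\mathcal B_j$ be the event that the reduced instance is regular and $|\mathcal T_j|\le k_1/\log\kappa$, and put
\[
\mathcal A_j=\mathcal B_j\cap\{\theta_j\le k_2,\ \theta_j\notin\mathcal T_j\}.
\]

Up to and including time $\theta_j$, the full and reduced runs agree in all entries other than $j$. So on $\mathcal A_j$, entry $j$ is the only one that changes sign at time $\theta_j$ in the full run. Moreover, the full sign pattern has changed at most $k_1/\log\kappa$ times before. Therefore at most $k_1/\log\kappa+1$ of the events $\mathcal A_j$ can occur together. Taking expectations and using Lemma \ref{late}, we get
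\[
(n-\kappa)\,\kappa^{-\beta-3\alpha/4-\eta-o(1)}P(\mathcal B_j)\le\kappa^\alpha .
\]
If $\eta<1-\beta-7\alpha/4$, this forces $P(\mathcal B_j)\to0$.

Now fix $j$. W.h.p.\ the reduced instance is regular, and hence $|\mathcal T_j|>k_1/\log\kappa$. Its path has length $O(\sqrt\kappa)$ up to time $k_2$, so $\theta_j\le k_2$ has conditional probability $O(\sqrt{\kappa/m})\to0$. Thus w.h.p.\ the two runs agree up to time $k_2$.

The algorithm has not stopped by then. Indeed $\phi^{k_2}\ne0$ by (\ref{phi}), so a spike is still missing, and $\|r^k\|\ge\kappa^{-5/4}/2$ for all $k\le k_2$. By (\ref{unroll}) the unrolled residuals are also too large for stopping. Finally, a pass changes the sign pattern at most once.
\end{proof}

Theorem \ref{break} allows $m/\kappa$ to grow arbitrarily slowly, so a diagonal argument extends it to large fixed ratios. Fix $\lim n/m$, $\mu$ and $\delta$. For every $\alpha<4/7$ and $\eta>0$ there is $C$ such that $\liminf P(N\ge\kappa^\alpha)\ge1-\eta$ whenever $m/\kappa$ tends to a finite limit larger than $C$.

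\section{Comparison with Numerical Results}

We have run no new experiments. Table \ref{tab} lists the six partial DCT results from Table 1 of \cite{OMDY}. Those experiments use orthonormal rows and threshold $1$, which corresponds to $\mu=n/m$ in our normalization.

\begin{table}[ht]
\caption{Mean iteration counts reported in \cite{OMDY}, compared with (\ref{law}).}\label{tab}
\begin{center}
\begin{tabular}{r|r|r||c|c|c}\hline\hline
$n$&$m$&$\kappa$&reported count&$\sqrt{\pi\mu\kappa}$&ratio\\\hline
4000&2000&200&71&35.4&2.00\\
20000&10000&1000&158&79.3&1.99\\
50000&25000&2500&276&125.3&2.20\\\hline
4000&1327&80&52&27.5&1.89\\
20000&7923&400&91&56.3&1.62\\
50000&21640&1000&140&85.2&1.64\\\hline
\end{tabular}
\end{center}
\end{table}

While $\kappa$ varies by a factor of $31$, the ratio stays between $1.62$ and $2.20$. This is what (\ref{law}) gives if each new spike is followed by about three to five ordinary steps. The comparison is only a consistency check. The step size and stagnation tolerance are not reported in \cite{OMDY}, and these problem sizes and values of $L$ lie outside our asymptotic hypotheses.

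\section{Conclusion}

For signals with uniformly distributed spikes and enough measurements, kicking reduces the work of linearized Bregman iteration from order $\mu\kappa$ to $\sqrt{\pi\mu\kappa L}$. For Gaussian matrices and $L=\kappa^{o(1)}$, the work is $\kappa^{1/2+o(1)}$ when $\beta>1$, and it is larger by a power of $\kappa$ when $\beta<1/8$. So the quadratic speedup requires on the order of $\kappa\log\kappa$ measurements, although the signal is recovered from far fewer.

We do not know where in $1/8\le\beta\le1$ the change takes place. We also do not expect the exponent $4/7$ to be sharp, since the proof counts only the first appearance of each false entry. For partial DCT matrices it remains open whether $m\asymp\kappa\log n$ suffices for the square root law, as Table \ref{tab} suggests.

\end{document}
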